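# Testing the Covariance Structure of Longitudinal Data Without Smoothness of the Alternative

Claude

*Autonomous unpublished manuscript*

Efficient estimation and prediction with longitudinal data rest on a model for the covariance function. With irregular visit times, checking that model has been treated as a smoothing problem, in which the true covariance must be assumed smooth. It is shown that positive definiteness can replace this assumption. The setting has independent uniform visit times, bounded moments, and independent measurement error whose variance lies in a known interval. For every bounded null covariance, the minimax $L^2$ separation rate against all covariance functions is determined, from two visits per subject to dense sampling, provided that the leading null eigenvalue and the upper end of the interval are bounded away from zero. For a fixed number of visits, a test of a parametric nondifferentiable correlation structure with an unknown smooth variance function is developed. So is a confidence ball that is valid without smoothness and whose radius adapts to the smoothness present. Both are shown to be rate optimal under measurement error of fixed size, and at every error level for processes at least as rough as AR(1), except for a logarithmic factor in the AR(1) case with three or more visits.

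KEY WORDS: Adaptive confidence set; Goodness of fit; Measurement error; Minimax separation rate; Positive definiteness; Variogram.

## 1. INTRODUCTION

Fan, Huang, and Li (2007) studied the varying-coefficient partially linear model

$$y(t)=\mathbf x(t)^T\boldsymbol\alpha(t)+\mathbf z(t)^T\boldsymbol\beta+\varepsilon(t)\tag{1}$$

for irregularly timed data. They described the covariance of $\varepsilon$ by a nonparametric variance function and a parametric correlation function. In their discussion they raised the problem of checking the correlation structure. They suggested a bivariate kernel estimator, and noted that it has few effective observations and need not be positive definite.

Later work has also relied on smoothing. Chen, Xiao, and Staicu (2019) tested a parametric covariance against a smooth alternative. Cai and Yuan (2010), Gupta and Sriperumbudur (2026), and Yan and Yao (2026) studied optimal estimation over smoothness classes, and Cai, Li, and Hu (2026) developed inference across sampling regimes. General theory suggests that smoothness is indispensable. In nonparametric regression no test is uniformly consistent against all alternatives at a fixed $L^2$ distance (Ingster and Suslina 2003). Honest confidence balls adapt only over a limited range of smoothness (Robins and van der Vaart 2006).

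We show that covariance functions are an exception. A covariance operator is nonnegative, and its trace is the average variance of the process. If the variance of the measurement error is known, this trace can be estimated. If finitely many directions account for nearly all of it, then little can be hidden in the remaining directions, however rough the covariance is.

We work with the errors of model (1),

$$\varepsilon_{ij}=U_i(t_{ij})+e_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,J,\tag{2}$$

where $J\ge2$ and the times are independent and uniform on $[0,1]$. The process $U$ has covariance $K(s,t)=EU(s)U(t)$. The measurement error has variance $v\in[\underline v,\bar v]$, where the interval is known and has length $\omega=\bar v-\underline v$. Moments are bounded, but normality is not assumed. Estimation of the mean is discussed in Section 4.

Our first result concerns an arbitrary bounded null covariance with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. If $\lambda_1$ and $\bar v$ are bounded below, the smallest squared $L^2$ distance at which all alternatives can be detected has the exact order

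$$\Phi=\omega+\frac1n+\frac1{\sqrt{nJ}}+\min_{N\ge0}\Big\{\sum_{k>N}\lambda_k+\frac1J\sqrt{\frac Nn}\Big\},\tag{3}$$

for all $n,J\ge2$. The second result treats a parametric nondifferentiable correlation with an unknown smooth variance function and fixed $J$. Here closely spaced visits give faster rates when the measurement error is small. The third is a confidence ball for $K$ whose coverage requires no smoothness. Without measurement error, its radius attains the minimax estimation rate adaptively over all mean-square Hölder exponents below $1/2$. We know of no earlier test or confidence set for this sampling model with such guarantees against arbitrary covariance functions.

Several ingredients have precedents. Yao, Müller, and Wang (2005) assumed smoothness and estimated $v$ from the gap between the raw variance and the smoothed surface. We use the same gap in the opposite direction. Golovkine, Klutchnikoff, and Patilea (2021) learned regularity from nearby observations. Our trace inequality is of the same type as the gentle measurement lemma of Winter (1999), and Carpentier, Eisert, Gross, and Nickl (2019) used positivity and a known trace to build confidence sets for density matrices. Separation rates that depend on the null were obtained for discrete distributions by Valiant and Valiant (2017) and for quantum states by Chen, Li, and O'Donnell (2022).

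Section 2 constructs a test of a specified covariance, and Section 3 treats the semiparametric model and the confidence ball. Section 4 states upper and lower bounds, Section 5 applies them to common structures, and Section 6 discusses what remains open. Conditions and proofs are in the Appendix.

## 2. TESTING A SPECIFIED COVARIANCE FUNCTION

We identify kernels with operators on $L^2[0,1]$. The symbol $\|\cdot\|$ denotes the $L^2$ or Hilbert–Schmidt norm, $\|\cdot\|_{\rm op}$ the operator norm, and $\|Z\|_p=(E|Z|^p)^{1/p}$. All projections are orthogonal. In the procedures below, $A$ is a sufficiently large constant that depends only on the level and on the known constants in the conditions.

### 2.1 A Trace Inequality

For projections $P$ and $Q$, write $PKQ=(PK^{1/2})(K^{1/2}Q)$. This gives

$$\|PKQ\|^2\le\|PKP\|_{\rm op}\operatorname{tr}(QK).\tag{4}$$

Because $K-PKP$ is the orthogonal sum of $K(I-P)$ and $(I-P)KP$, it follows that

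$$\|K-PKP\|^2\le2\operatorname{tr}(K)\operatorname{tr}\{(I-P)K\}.\tag{5}$$

The left side is a smoothing bias. The right side involves only traces, which are linear in $K$ and can be estimated.

### 2.2 The Test Statistic

For a finite-rank projection $P$ with kernel $P(s,t)$, let

$$\hat T=\frac1{nJ}\sum_{i,j}\varepsilon_{ij}^2-\frac1{nJ(J-1)}\sum_i\sum_{j\ne l}P(t_{ij},t_{il})\varepsilon_{ij}\varepsilon_{il}-\underline v.$$

Its mean is $\operatorname{tr}\{(I-P)K\}+v-\underline v$.

Next let $\Pi$ be the projection of $L^2([0,1]^2)$ onto the span of orthonormal functions $F_1,\dots,F_d$, and let $H$ be a kernel. Put

$$\hat K_i(F)=\frac1{J(J-1)}\sum_{j\ne l}\varepsilon_{ij}\varepsilon_{il}F(t_{ij},t_{il}),$$

$$\hat q(\Pi,H)=\frac1{n(n-1)}\sum_{i\ne i'}\sum_{r=1}^d\{\hat K_i(F_r)-\langle H,F_r\rangle\}\{\hat K_{i'}(F_r)-\langle H,F_r\rangle\}.$$

This is unbiased for $q=\|\Pi(K-H)\|^2$.

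To test $K=K_0$, let $N$ attain the minimum in (3), and let $P$ project onto the first $N$ eigenfunctions of $K_0$. We reject when

$$\hat q(P\otimes P,K_0)+\hat T>A\Phi.\tag{6}$$

## 3. CHECKING A SEMIPARAMETRIC MODEL

Now let $J$ be fixed, and consider the family

$$\mathcal K_0=\{\sigma(s)\sigma(t)\rho(s-t;\boldsymbol\theta)\},$$

where $\sigma$ is twice differentiable and $\rho$ has roughness index $a\in(0,2)$. Loosely, $1-\rho(u;\boldsymbol\theta)$ is of order $|u|^a$; conditions 4 and 5 in the Appendix make this precise. The AR(1) structure has $a=1$.

We split the subjects into two halves and write $n$ for the size of each, which affects only constants.

### 3.1 An Upper Confidence Bound for Roughness

Let $P_j$ project onto functions that are constant on the dyadic intervals of length $2^{-j}$. Put $P_{-1}=0$ and $Q_j=P_j-P_{j-1}$. Write $E_j$ and $\Pr_j$ for expectation and probability given that the first two visits of a subject fall in the same such interval. Then

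$$\gamma_j:=\operatorname{tr}\{(I-P_j)K\}=\tfrac12E_j\{U(t_1)-U(t_2)\}^2,$$

and $\gamma_j$ is nonincreasing in $j$.

Let $\mathcal I_j$ be the set of subjects in the first half whose first two visits share an interval of level $j$. Put $n_j=n2^{-j}$, $D_i=\varepsilon_{i1}-\varepsilon_{i2}$, and $M_j=\max_{i\in\mathcal I_j}D_i^2$, with $M_j=0$ if $\mathcal I_j$ is empty. For $n_j\ge1$, define

$$\hat\gamma_j=\Big\{\frac1{n_j}\sum_{i\in\mathcal I_j}\Big(\frac{D_i^2}2-\underline v\Big)\Big\}_++\frac{\bar v}{\sqrt{n_j}}+\sum_{l=0}^jn_l^{-39/40}M_l+n^{-4/5}.\tag{7}$$

The first term is an empirical variogram. It could miss large increments that are too rare to appear among the few close pairs. By the triangle inequality, such increments must also occur at longer lags, where pairs are plentiful. The maxima in (7) account for them.

### 3.2 The Test

Let $m=\lceil(\log_2n)/(2a+1)\rceil$ and $\vartheta=(2-a)/4$, and put

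$$k(j)=2m-j-\lfloor\vartheta\min(j,m-j)\rfloor,\qquad0\le j\le m.$$

Let $\Pi_m$ project onto the span of the ranges of $Q_j\otimes Q_k$ and $Q_k\otimes Q_j$ for $j\le m$ and $k\le k(j)$. Its rank is $O(4^m)$. Define

$$h_n=\max\{n^{-1},\ n^{-2/(2a+1)},\ (\bar v^2/n)^{1/(2a+1)}\},\qquad\Psi=\omega+h_n^a,$$

and let $j^*$ be the largest $j$ with $2^{-j}\ge h_n$.

Using the first half, select $\hat H$ from a smallest $n^{-2/5}$-net of $\mathcal K_0$ by the robust least squares rule of Lemma 2. Nets are always subsets of the class they cover. Compute $\hat q$ from the second half. We reject when

$$\max_{j\le j^*}\frac{\hat\gamma_j}{2^{-aj}+\omega}>A\qquad\text{or}\qquad\hat q(\Pi_m,\hat H)>A\Psi.\tag{8}$$

### 3.3 A Confidence Ball

Let $\hat H$ now be the adaptive pilot estimator defined in the proof of Theorem 3, computed from the first half. Let $\hat\jmath$ minimize $\hat\gamma_j+2^j/n$. The confidence ball has center $\tilde K=P_{\hat\jmath}\hat HP_{\hat\jmath}$ and squared radius

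$$\hat r^2=A\big\{\hat q(P_{\hat\jmath}\otimes P_{\hat\jmath},\hat H)_++\hat\gamma_{\hat\jmath}+2^{\hat\jmath}/n\big\},\tag{9}$$

where $\hat q$ again uses the second half. The construction does not involve $a$. For any working covariance $H$, even one chosen from the same data, $\|H-\tilde K\|+\hat r$ is then an upper confidence bound for $\|H-K\|$.

## 4. SAMPLING PROPERTIES

Let $\mathcal P$ be the set of laws satisfying conditions 1 and 2. These impose independence, uniform visit times, the interval for $v$, and a known bound $L$ on $p$th moment norms. They impose no smoothness or continuity on $K$. Let $\mathcal P_a\subset\mathcal P$ consist of the laws that also satisfy

$$\|U(s)-U(t)\|_{12}\le L|s-t|^{a/2}.\tag{10}$$

Fix $\eta\in(0,1/8]$. The *separation radius* $r^*$ of a null hypothesis is the infimum of those $r$ for which some test has level $\eta$ and has power at least $1-\eta$ at every law in $\mathcal P$ whose covariance is at $L^2$ distance at least $r$ from the null covariances.

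**Theorem 1.** Let $p=4$ and $n,J\ge2$. Let $K_0(s,t)=\sum_k\lambda_k\varphi_k(s)\varphi_k(t)$, with orthonormal $\varphi_k$, $\lambda_1\ge\lambda_2\ge\cdots\ge0$, and $K_0(t,t)\le1$. Consider the null hypothesis $K=K_0$ within $\mathcal P$.

(a) The test (6) gives $r^{*2}\le C\Phi$, where $C$ depends only on $L$ and $\eta$.

(b) If $\lambda_1\ge c_0$ and $\bar v\ge c_0>0$, then $r^{*2}\ge c\Phi$, where $c>0$ depends only on $c_0$. This holds even if the level is required only at Gaussian laws.

Thus, under the assumptions of part (b), a fixed $K_0$ can be tested with uniform consistency at every fixed distance if and only if $\omega\to0$ as $n\to\infty$. Additional visits do not compensate for an unknown error variance.

For the next two theorems, put $\ell=\log n$ if $a=1$ and $J\ge3$, and put $\ell=1$ otherwise. The constants may depend on $a$, $J$, $L$, $\eta$, and the null family, but not on $n$, $\bar v$, or $\omega$. The statements hold for all sufficiently large $n$.

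**Theorem 2.** Let $p=12$, let $J\ge2$ be fixed, and let $0<a<2$. Suppose that $\mathcal K_0$ satisfies condition 4. The null hypothesis consists of the laws in $\mathcal P_a$ with $K\in\mathcal K_0$.

(a) The test (8) gives

$$r^{*2}\le C\big\{\omega+(\bar v^2/n)^{a/(2a+1)}+n^{-a}+n^{-2a/(2a+1)}\big\}.$$

(b) If condition 5 holds and $L$ is large enough for the family, then

$$r^{*2}\ge c\big\{\omega+(\bar v^2/n)^{a/(2a+1)}+n^{-a}+1_{\{a\le1\}}(n\ell)^{-2a/(2a+1)}\big\}.$$

This remains true if the variance function of the observations is known.

The bounds agree when $a<1$, when $a=1$ and $J=2$, and for every $a<2$ when $\bar v^2\ge1/n$. Every Gaussian process with covariance in $\mathcal K_0$ satisfies (10) if $L$ is large enough.

**Theorem 3.** Let $p=12$ and let $J\ge2$ be fixed.

(a) For every law in $\mathcal P$, $\Pr(\|K-\tilde K\|\le\hat r)\ge1-\eta$. For every $a\in(0,2]$ and every law in $\mathcal P_a$, with probability at least $1-\eta$,

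$$\hat r^2\le C\big\{\omega+(\bar v^2/n)^{a/(2a+1)}+n^{-a/(a+1)}\big\}.$$

(b) Let $0<a<2$, and let $L$ be large enough depending on $a$. Suppose that a confidence set has coverage at least $1-\eta$ throughout $\mathcal P$, and has diameter at most $r$ with probability at least $1-\eta$ throughout $\mathcal P_a$. Then

$$r^2\ge c\big\{\omega+(\bar v^2/n)^{a/(2a+1)}+1_{\{a\le1\}}(n\ell)^{-a/(a+1)}\big\}.$$

The last term is also a minimax lower bound, in probability, for the squared error of estimating $K$ over $\mathcal P_a$.

These bounds agree when $a<1$, when $a=1$ and $J=2$, and for every $a<2$ when $\bar v$ is bounded below. In particular, for $\bar v=0$ and $a<1$, validity over all covariance functions and adaptation to $a$ cost nothing in rate.

*Estimated mean.* Suppose that the mean in (1) is fitted on separate subjects. Suppose also that, given the fit, its error $\mu(t)$ for a new subject satisfies $\sup_t\|\mu(t)\|_{12}\le Ln^{-a/(2a+1)}$, and that $(U,\mu)$ is independent of the times and measurement errors. The residuals then obey (2) with $U+\mu$ in place of $U$. The upper bound proofs use only the kernel $EU(s)U(t)$, and never use $EU(t)=0$. This kernel moves by $O(\Psi^{1/2})$. The bound of order $2^{-aj/2}$ on increments at lags up to $2^{-j}$ is preserved for all $j\le j^*$. Hence Theorem 2(a) remains true with larger constants. The required rate is slower than the usual uniform rate $(\log n/n)^{2/5}$ for twice differentiable coefficient functions.

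## 5. APPLICATION TO COMMON STRUCTURES

Table 1 lists separation radii for fixed $J$. The first three rows follow from Theorem 2, with an unknown smooth $\sigma$ and a range parameter in a compact subset of $(0,\infty)$. The Matérn smoothness is $a/2$. The last row follows from Theorem 1 and covers a specified random intercept and slope model.

*Table 1. Order of the Separation Radius for Fixed J*

| Null structure | No measurement error | Known $v>0$ | $v$ unknown in a fixed interval |
|---|---|---|---|
| Matérn, $a\le1/2$ | $n^{-a/2}$ | $n^{-a/(4a+2)}$ | $1$ |
| Matérn, $1/2<a<1$ | $n^{-a/(2a+1)}$ | $n^{-a/(4a+2)}$ | $1$ |
| AR(1) | $n^{-1/3}$ † | $n^{-1/6}$ | $1$ |
| Specified, nonzero, finite rank | not determined | $n^{-1/4}$ | $1$ |

† Exact for $J=2$, and within a factor $(\log n)^{1/3}$ for $J\ge3$.

With constant $\sigma$, AR(1) plus measurement error is the ARMA(1, 1) structure of Fan et al. (2007). The last column shows that it cannot be checked against all alternatives when its nugget is a free parameter. Duplicate measurements remove this obstacle. By Chebyshev's inequality, $n^{2/3}$ independent duplicates determine $v$ to within $O(n^{-1/3})$ with high probability, which is enough for the radius $n^{-1/6}$.

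For a specified AR(1) covariance, $\lambda_k\asymp k^{-2}$. With $\bar v$ bounded below, Theorem 1 gives

$$r^{*2}\asymp\omega+n^{-1}+(nJ^2)^{-1/3}$$

for all $J$. Even with known $v$, the radius $n^{-1/2}$ is reached only when $J$ is at least of order $n$.

## 6. DISCUSSION

In this sampling model, a covariance structure can be checked without assuming that the true covariance is smooth. What is needed instead is knowledge of how much of the observed variance is measurement error.

Theorems 2 and 3 leave a gap when $a>1$ and the measurement error is small, and a logarithmic gap when $a=1$ and $J\ge3$. Close visits appear to carry further information in these cases, and we do not claim that our upper bounds are optimal there.

Most of the lower bounds use non-Gaussian alternatives. If normality is also assumed under the alternative, then $E\varepsilon_{i1}^2\varepsilon_{i2}^2=(E\varepsilon_{i1}^2)^2+2\|K\|^2$, and the problem has different rates.

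A known continuous visit distribution can be made uniform by transforming time. Unknown or informative visit distributions are not treated. Our critical values are conservative constants, and no numerical study has been carried out. Practical calibration requires further work.

## APPENDIX: CONDITIONS AND PROOFS

1. The $U_i$ are iid copies of a jointly measurable process with mean 0. The $t_{ij}$ are iid uniform on $[0,1]$, and the $e_{ij}$ are iid with mean 0 and variance $v$. The three collections are independent.
2. For known $L\ge6$ and $0\le\underline v\le\bar v\le1$, we have $\sup_t\|U(t)\|_p\le L$, $\|e_{ij}\|_p\le L\bar v^{1/2}$, and $v\in[\underline v,\bar v]$.
3. For laws in $\mathcal P_a$ only, (10) holds.
4. In $\mathcal K_0$, the function $\sigma$ ranges over all twice differentiable functions with $0\le\sigma\le1$ and $|\sigma'|,|\sigma''|\le L_0$. The parameter $\boldsymbol\theta$ ranges over a bounded Euclidean set, and $\rho(u;\boldsymbol\theta)$ is Lipschitz in $\boldsymbol\theta$ uniformly in $|u|\le1$. Each $\rho(\cdot;\boldsymbol\theta)$ has a spectral density $S_{\boldsymbol\theta}(x)\le L_0(1+|x|)^{-1-a}$.
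5. For some $\boldsymbol\theta_0$, $S_{\boldsymbol\theta_0}(x)\ge L_0^{-1}(1+|x|)^{-1-a}$.

"With high probability" means with any prescribed probability less than 1, on which the constants may depend. We write $K\preceq K'$ if $K'-K$ is nonnegative definite.

### Preliminary Lemmas

**Lemma 1.** With high probability, $|\hat q-q|\le q/2+C\kappa/n$, where $\kappa=(\operatorname{rank}\Pi)^{1/2}$. If $\Pi=P\otimes P$ with $\operatorname{rank}P=N$, one may take $\kappa=1+N/J^2$. The constant does not depend on $J$.

*Proof.* Let $\mathcal C$ be the covariance matrix of $\{\hat K_1(F_r)\}_{r\le d}$. The variance formula for U-statistics gives

$$\operatorname{var}\hat q\le4\|\mathcal C\|q/n+4\|\mathcal C\|^2/n^2.$$

By Chebyshev's inequality it suffices to show that $\|\mathcal C\|\le C\kappa$. The first claim follows because $\operatorname{var}\hat K_1(F)\le C\|F\|^2$.

For the second claim, note that $\hat K_1(F)$ depends only on the symmetric part of $F$. For symmetric $F$, conditioning on $U$ gives

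$$\operatorname{var}\hat K_1(F)\le E\langle U,FU\rangle^2+\frac4J\int\langle F(t,\cdot),B_tF(t,\cdot)\rangle\,dt+\frac C{J^2}\|F\|^2,$$

where $B_t=E[\{U(t)^2+v\}\,U\otimes U]$ has trace at most $C$.

Restrict these three quadratic forms to the range of $P\otimes P$. The first has trace at most $E\|U\|^4\le C$. The integral in the second has squared Hilbert–Schmidt norm at most $\iint P(s,t)^2\operatorname{tr}(B_sB_t)\,ds\,dt\le CN$. The third has norm at most $CN/J^2$. Thus $\|\mathcal C\|\le C(1+\sqrt N/J+N/J^2)\le C\kappa$. ∎

The next lemma combines a selection rule in the style of Baraud (2011) with the median of means. With $B\le n$ blocks, that estimator is within $C(B/n)^{1/2}$ standard deviations of the mean with probability at least $1-e^{-B/8}$ (Lugosi and Mendelson 2019).

**Lemma 2.** Let a finite list of kernels $H$, bounded by $L^2$, carry weights $x_H\ge1$ with $\sum e^{-x_H}\le1$. There is a choice $\hat H$ from the list such that, with high probability,

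$$\|\hat H-K\|^2\le C\min_H\{\|H-K\|^2+x_H/n\}.$$

*Proof.* Put $R_H=\|H-K\|^2$ and $Y=\varepsilon_1\varepsilon_2$. The variable $\{Y-H(t_1,t_2)\}^2-\{Y-H'(t_1,t_2)\}^2$ has mean $R_H-R_{H'}$ and variance at most $C(R_H+R_{H'})$. Let $T_{HH'}$ be its median of means with $\lceil C(x_H+x_{H'})\rceil$ blocks, or 0 if this number exceeds $n$. With $p_H=C'x_H/n$, a union bound shows that with high probability

$$|T_{HH'}-R_H+R_{H'}|\le(R_H+R_{H'})/2+p_H+p_{H'}\quad\text{for all }H,H'.$$

Let $\hat H$ minimize $p_H+\max_{H'}(T_{HH'}-p_{H'})$. For any $H$, this criterion is at most $3R_H/2+2p_H$ at $H$, and at least $R_{\hat H}/2-3R_H/2-2p_H$ at $\hat H$. Hence $R_{\hat H}\le6R_H+8p_H$. ∎

**Lemma 3.** Let $p=12$.

(a) For every law in $\mathcal P$, with high probability, $\gamma_j\le C\hat\gamma_j$ for all $j$ with $n_j\ge1$.

(b) For every law in $\mathcal P_a$,

$$E(\hat\gamma_j-L^22^{-aj}-\omega)_+\le C\{(2^{-aj}+\bar v)n_j^{-1/2}+n^{-4/5}\}.$$

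*Proof.* (a) Put $p_j=A_1n_j^{-39/40}$ and $b_j=\inf\{b\ge0:\Pr_j(|D|>b)\le p_j\}$. If $b_j>0$, then $\Pr_j(|D|\ge b_j)\ge p_j$. Therefore $\Pr(M_j<b_j^2)\le\exp(-A_1n_j^{1/40})$. For large $A_1$ these probabilities have a small sum. So, with high probability, for all $j$,

$$\hat\gamma_j\ge\beta_j:=\bar vn_j^{-1/2}+\sum_{l\le j}n_l^{-39/40}b_l^2+n^{-4/5}.$$

Let $l\le j$, and take a pair of visits under $\Pr_j$. Add a third visit, uniform on the level-$l$ interval containing the pair, with its own measurement error. Each original visit together with the third has the law of a pair under $\Pr_l$. The triangle inequality gives $\Pr_j(|D|>2b_l)\le2p_l$.

If $|D|>2b_j$, then either $|D|>2b_0$ or $2b_l<|D|\le2b_{l-1}$ for some $1\le l\le j$. Using Hölder's inequality in the first case, we obtain

$$E_j\big(D^21_{\{|D|>2b_j\}}\big)\le Cp_0^{5/6}+8\sum_{l=1}^jb_{l-1}^2p_l\le C\beta_j.\tag{A.1}$$

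It remains to treat the indices with $\gamma_j>A_2\beta_j$, for a large constant $A_2$. Let $W=\min(D^2,4b_j^2)/2-v$ and $\bar W=n_j^{-1}\sum_{i\in\mathcal I_j}W_i$, so that $\bar W\le\hat\gamma_j$. Since $E_jD^2/2=\gamma_j+v$, (A.1) gives $E\bar W\ge\gamma_j/2$. Separating the increment of $U$ from that of the error gives $E_jW^2\le C(\bar v^2+b_j^2\gamma_j)$. Hence

$$\Pr(\bar W<\gamma_j/4)\le C\frac{\bar v^2}{n_j\gamma_j^2}+C\frac{b_j^2}{n_j\gamma_j}.$$

On the indices considered, the first ratio is at most $A_2^{-2}$, and it at least doubles whenever $j$ increases by 1. The second ratio is at most $n_j^{-1/40}/A_2$. The total failure probability is therefore $O(1/A_2)$.

(b) The average in (7) has mean in $[0,L^22^{-aj}+\omega]$ and standard deviation at most $C(2^{-aj}+\bar v)n_j^{-1/2}$. Also,

$$EM_l\le(n_lE_lD^{12})^{1/6}\le Cn_l^{1/6}(2^{-al}+\bar v).$$

The $l$th summand in (7) thus has mean at most $Cn_l^{-1/120}\,n_l^{-4/5}(2^{-al}+\bar v)$. The factors $n_l^{-1/120}$ have a bounded sum. The remaining factor is a sum of two geometric sequences in $l$, each of which is largest at $l=0$ or $l=j$. ∎

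The next lemma disguises part of the process as measurement error. The device of freezing random signs is familiar from Ingster and Suslina (2003) and Barber (2020).

**Lemma 4.** Let $K_0$ be as in Theorem 1, and let it belong to a totally bounded set $\mathcal K\subset L^2([0,1]^2)$. Let $0\preceq R\preceq K_0/2$ and $0\le w\le1$. Define two laws for the sample:

- $\mathbb P_0$ is Gaussian, with process covariance $K_0$ and error variance $\bar v$.
- $\mathbb Q$ is Gaussian, with process covariance $K_0-R$ and independent errors of variance $\bar v+R(t,t)+w$ at time $t$.

Suppose that their total variation distance is at most $1/4$. Then every test of $\mathbb P_0$ against the laws in $\mathcal P$ with

$$\operatorname{dist}^2(K,\mathcal K)\ge\lambda_1(\omega+w+\operatorname{tr}R)/6$$

has type I error and maximal type II error summing to at least $1/2$. If $w=0$ and $\lambda_1$ is replaced by $\lambda_2$, the alternatives can be chosen so that the observations have the same variance function as under $\mathbb P_0$.

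*Proof.* Let $U'$ be Gaussian with covariance $K'=K_0-R$. Let $Z\sim N(0,I_2)$ consist of its two leading standardized principal component scores, completed by independent normal variables if the rank is less than 2. Put $b(s)=E\{U'(s)Z\}$ and $g(t)^2=R(t,t)+\omega+w$, and let $u(t)$ be a measurable unit vector in $\mathbb R^2$.

Divide $[0,1]$ into $M$ equal cells. Let $\xi(t)$ be a sign that is constant on each cell and common to all subjects. Let $G(t)$ be constant on each cell, with independent standard normal values redrawn for each subject. Define

$$U_\xi(t)=U'(t)+g(t)\,\xi(t)\operatorname{sign}\{u(t)^TZ\}\,|G(t)|,$$

and add $N(0,\underline v)$ errors. This law belongs to $\mathcal P$ for both $p=4$ and $p=12$.

Now draw the signs independently and uniformly. If all $nJ$ visits fall in different cells, the added terms are independent $N\{0,g(t_{ij})^2\}$ variables, independent of the $U_i'$. The mixture is therefore within $(nJ)^2/M$ of $\mathbb Q$ in total variation.

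Put $F_\xi(s,t)=b(s)^Tu(t)g(t)\xi(t)$. The covariance of $U_\xi$ is

$$K_\xi(s,t)=K'(s,t)+\frac2\pi\{F_\xi(s,t)+F_\xi(t,s)\}+\xi(s)\xi(t)\Gamma(s,t),$$

where $|\Gamma|\le3$ and $\Gamma$ does not depend on $\xi$. For kernels $B$ of bounded norm that do not depend on $\xi$, the integrals $\iint B(s,t)\xi(t)$ and $\iint B(s,t)\xi(s)\xi(t)$ have second moments $O(1/M)$. By total boundedness, as $M\to\infty$,

$$\sup_{H\in\mathcal K}\Big|\langle K_\xi-H,F_\xi\rangle-\frac2\pi\|F_\xi\|^2\Big|\to0\quad\text{in probability}.$$

The norm $\|F_\xi\|$ depends on neither $\xi$ nor $M$. If $u=(1,0)^T$, its square is at least $\lambda_1\|g\|^2/2$. Because $2/\pi^2>1/6$, the stated separation holds with probability tending to 1. Taking $M$ large proves the first claim.

For the second claim, choose $u(t)$ orthogonal to $b(t)$. Then $\|F_\xi\|^2\ge\lambda_2\|g\|^2/2$ and $F_\xi(t,t)=0$, so $K_\xi(t,t)+\underline v=K_0(t,t)+\bar v$. ∎

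For centered Gaussian vectors with covariances $\Sigma_0,\Sigma_1\succeq\bar vI$ and difference $\Delta$, the symmetrized Kullback–Leibler divergence is $\operatorname{tr}(\Sigma_0^{-1}\Delta\Sigma_1^{-1}\Delta)/2\le\|\Delta\|^2/(2\bar v^2)$. Consequently, when $\bar v>0$,

$$\operatorname{KL}(\mathbb P_0,\mathbb Q)\le n(J^2\|R\|^2+Jw^2)/(2\bar v^2).\tag{A.2}$$

### Proof of Theorem 1

(a) Put $K_n=n^{-1}\sum_iU_i\otimes U_i$, $V_i=(I-P)U_i$, and $\bar T=n^{-1}\sum_i\|V_i\|^2$. With high probability, $\operatorname{tr}K_n\le C$ and $\|K_n-K\|^2\le C/n$. Applying (5) to $K_n$ then gives

$$\|K-PKP\|^2\le C(\bar T+1/n).\tag{A.3}$$

Given the paths, $\hat T$ has mean $\bar T+v-\underline v$. Its conditional Hoeffding decomposition has three further terms.

- The degenerate term has second moment at most $CN/(nJ^2)$.
- The centered average of $\varepsilon_{ij}^2-2\varepsilon_{ij}U_i(t_{ij})$ has second moment at most $C/(nJ)$.
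- The last term is the centered average of $2\varepsilon_{ij}V_i(t_{ij})$.

For independent centered variables, $E|\sum X_k|^{4/3}\le2\sum E|X_k|^{4/3}$ (von Bahr and Esseen 1965). Together with Hölder's inequality, this bounds the conditional $L^{4/3}$ norm of the last term by $C(nJ)^{-1/4}m_4^{1/4}\bar T^{1/2}$. Here $m_4=n^{-1}\sum_iE(\varepsilon_{i1}^4\mid U_i)$ has bounded mean. It follows that, with high probability,

$$|\hat T-\bar T|\le\bar T/2+C\Phi.$$

Comparison with $N=0$ in (3) shows that $N/(nJ^2)\le1$. Lemma 1 therefore gives $|\hat q-q|\le q/2+C\Phi$ with high probability.

Under the null hypothesis, $q=0$ and $E\bar T=\sum_{k>N}\lambda_k\le\Phi$, so the level is at most $\eta$ for large $A$. Under any law in $\mathcal P$, (A.3) gives, with high probability,

$$\|K-K_0\|^2\le q+2\|K-PKP\|^2+2\sum_{k>N}\lambda_k^2\le C(q+\bar T+\Phi).$$

On these events, acceptance implies $\|K-K_0\|^2\le C\Phi$.

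(b) Put $s=1/(J\sqrt n)$, and let $\Phi_0$ be the minimum in (3). We claim that there are numbers $0\le r_k\le\lambda_k$ with $\sum r_k^2\le s^2$ and $\sum r_k\ge\Phi_0/2$.

If $\sum\lambda_k^2\le s^2$, take $r_k=\lambda_k$. Otherwise take $r_k=\min(\lambda_k,x)$, with $x$ chosen so that $\sum r_k^2=s^2$. Let $N'=\#\{k:\lambda_k>x\}$ and $S=\sum r_k=N'x+\sum_{k>N'}\lambda_k$. Then $s^2N'\le xSN'\le S^2$, and so $\Phi_0\le2S$.

Take $R=c_1\sum r_k\varphi_k\otimes\varphi_k$ and $w=c_1(nJ)^{-1/2}$. For small $c_1$, (A.2) and Pinsker's inequality allow us to apply Lemma 4. This gives every term of $\Phi$ except $1/n$.

For that term, multiply the first principal component score of the Gaussian null process by $1-c_1n^{-1/2}$. The covariance moves by at least $c_1\lambda_1n^{-1/2}$, and the total divergence is at most $Cc_1^2$. ∎

### Proof of Theorem 2(a)

*Properties of the null family.* Let $H\in\mathcal K_0$ and $b=\min(1+a,2)$. We first show that

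$$\operatorname{tr}\{(I-P_j)H\}\le C2^{-aj},\qquad\|Q_jHQ_j\|_{\rm op}\le C2^{-bj}.\tag{A.4}$$

The first bound holds because condition 4 gives $1-\rho(u;\boldsymbol\theta)\le C|u|^a$ and $\sigma$ is Lipschitz.

For the second, write $H=BB^*$, where $(Bf)(t)=\sigma(t)\int e^{ixt}S_{\boldsymbol\theta}(x)^{1/2}f(x)\,dx$. If $\|f\|\le1$, Plancherel's theorem gives $\int|Bf(t+u)-Bf(t)|^2dt\le C|u|^b$, the integral being over $t,t+u\in[0,1]$. Hence $\|(I-P_j)Bf\|^2\le C2^{-bj}$, which proves (A.4).

A ball of twice differentiable functions has metric entropy $O(r^{-1/2})$ at radius $r$. The net used for $\hat H$ therefore has log-cardinality $O(n^{1/5})$.

*Level.* Under the null hypothesis, Lemma 2 gives $\|\hat H-K\|^2\le Cn^{-4/5}\le C\Psi$ with high probability. Since $2^m/n\le C\Psi$, Lemma 1 gives $\hat q\le C\Psi$. By Lemma 3(b) and the definition of $h_n$,

$$E\sum_{j\le j^*}2^{aj}(\hat\gamma_j-L^22^{-aj}-\omega)_+\le C+C2^{aj^*}\big(\bar vn_{j^*}^{-1/2}+n^{-4/5}\big)\le C.$$

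The level is thus at most $\eta$ for large $A$.

*Power.* Take any law in $\mathcal P$. Suppose that the test accepts and that the events of Lemmas 1 and 3(a) hold. Then $q=\|\Pi_m(K-\hat H)\|^2\le C\Psi$. Moreover, $\gamma_j\le C(2^{-aj}+\Psi)$ for every $j$, using monotonicity when $j>j^*$.

A block omitted by $\Pi_m$ either has both indices above $m$, or has smaller index $j\le m$ and larger index above $k(j)$. By (4),

$$\|(I-\Pi_m)K\|^2\le\gamma_m^2+2\sum_{j\le m}\|Q_jKQ_j\|_{\rm op}\,\gamma_{k(j)}.$$

We have $\sum_j\|Q_jKQ_j\|_{\rm op}\le\operatorname{tr}K\le L^2$. Since $k(j)\ge m$, the diagonal blocks with $j\le m$ are retained by $\Pi_m$. Thus (A.4) also gives $\|Q_jKQ_j\|_{\rm op}\le C2^{-bj}+\sqrt q$. Because $2^{-2am}\le\Psi$, we obtain

$$\|(I-\Pi_m)K\|^2\le C\Psi+C2^{-2am}\sum_{j\le m}2^{-\{b-a(1+\vartheta)\}j}+C\sqrt q\,2^{-am}\sum_{j\le m}2^{-a(1-\vartheta)(m-j)}.$$

Both sums are bounded, since $a(1+\vartheta)<b$ and $\vartheta<1$. The right side is therefore at most $C\Psi$.

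The same calculation with $\hat H$ in place of $K$ gives $\|(I-\Pi_m)\hat H\|^2\le C\Psi$. Hence $\operatorname{dist}^2(K,\mathcal K_0)\le\|K-\hat H\|^2\le C\Psi$. ∎

### Proof of Theorem 2(b)

*Removing a local component.* Let $K_0(s,t)=\rho(s-t;\boldsymbol\theta_0)$ and $\nu=(1+a)/2$. Suppose that functions $F_k$ satisfy $\|\sum x_kF_k\|^2_{H^\nu(\mathbb R)}\le B\sum x_k^2$ for all coefficients, where $H^\nu$ is the Sobolev space. The Cauchy–Schwarz inequality in the frequency domain and condition 5 then give

$$\sum_kF_k\otimes F_k\preceq CB\,K_0.\tag{A.5}$$

For smooth bumps of bounded height and width $h$, with disjoint supports, interpolation between $L^2$ and $H^2$ gives $B=Ch^{-a}$. Applying this to bumps centered at the visit times shows that

$$\Sigma:=\{K_0(t_j,t_l)\}_{j,l\le J}\succeq c\,d^aI,\qquad d=\min_{j\ne l}|t_j-t_l|.\tag{A.6}$$

Fix a nonzero smooth $\psi$ supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. For $1/h$ an integer, put $\psi_k(t)=\psi(t/h-k+1)$ for $k=1,\dots,1/h$. Let $\delta^2=c_1h^a$ and

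$$R_h(s,t)=\delta^2\cos(s-t)\sum_k\psi_k(s)\psi_k(t).$$

Apply (A.5) to the families $\psi_k(t)\cos t$ and $\psi_k(t)\sin t$. This gives $R_h\preceq Cc_1K_0\preceq K_0/4$ for small $c_1$. Similarly, $c_2^2\cos(s-t)\preceq K_0/4$ on $[0,1]$ for a fixed small $c_2>0$. Also, $\operatorname{tr}R_h=\delta^2\|\psi\|^2$ and $\|R_h\|^2\le\delta^4h$.

*The first three terms.* Use the variance-preserving form of Lemma 4, with $w=0$ and $\mathcal K=\mathcal K_0$. Note that $\lambda_2>0$.

- Taking $R=0$ gives the term $\omega$.
- Taking $R=R_h$ with $h\asymp(\bar v^2/n)^{1/(2a+1)}$ gives the second term, by (A.2).
- Taking $R=R_h$ with $1/h=4nJ^2$ gives $n^{-a}$. Indeed, $\mathbb P_0$ and $\mathbb Q$ agree unless some subject has two visits in one cell, which has probability at most $1/4$.

*The last term.* Let $a\le1$. For a sign vector $\xi$, put $f_\xi=\sum_k\xi_k\psi_k$. Let $g(t)=(\cos t,\sin t)^T$ and $u(t)=(-\sin t,\cos t)^T$. Take $Z\sim N(0,I_2)$ and an independent Gaussian process $U'$ with covariance $K_0-R_h-c_2^2\cos(s-t)\succeq K_0/2$. Define

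$$U_\xi(t)=U'(t)+Z^T\{c_2g(t)+\delta f_\xi(t)u(t)\}.$$

Its covariance is

$$K_\xi(s,t)=K_0(s,t)+c_2\delta\sin(s-t)\{f_\xi(t)-f_\xi(s)\}+\delta^2\cos(s-t)\sum_{k\ne l}\xi_k\xi_l\psi_k(s)\psi_l(t).\tag{A.7}$$

Thus $K_\xi(t,t)=1$. Each $U_\xi$ satisfies (10) for large $L$, because $\delta^2\{f_\xi(s)-f_\xi(t)\}^2\le C|s-t|^a$.

If $\xi$ is redrawn uniformly for every subject, the process has covariance $K_0$ and its law belongs to the null hypothesis. We compare this law with the alternatives in which one $\xi$ is common to all subjects. Adding $N(0,\bar v)$ errors can only reduce the divergences, so we omit them.

To check separation, let $F_\xi(s,t)=\sin(s-t)f_\xi(t)$, whose norm is bounded above and below. For $H\in\mathcal K_0$, the function

$$\int_0^1H(s,t)\sin(s-t)\,ds=\sigma(t)\int_{-t}^{1-t}\sigma(t+x)\rho(x;\boldsymbol\theta)\sin x\,dx$$

is uniformly Lipschitz in $t$. Since $\int\psi=0$, we have $\langle H,F_\xi\rangle=O(h)$. Likewise, $\iint\sin^2(s-t)f_\xi(s)f_\xi(t)=O(h)$. By (A.7),

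$$\langle K_\xi-H,F_\xi\rangle=c_2\delta\|F_\xi\|^2+O(h+\delta^2).\tag{A.8}$$

Hence $\operatorname{dist}(K_\xi,\mathcal K_0)\ge c\delta$ for every $\xi$, once $h$ is small.

Given the visit times, let $p_\xi$ be the Gaussian density of one subject, with covariance matrix $\Sigma_\xi$. Let $p_0$ be the average of $p_\xi$ over $\xi$. Let $G$ and $B_\xi$ be the $J\times2$ matrices with rows $c_2g(t_j)^T$ and $\delta f_\xi(t_j)u(t_j)^T$. Then $\|\Sigma^{-1/2}G\|_{\rm op}\le1/2$. At most $J$ bumps are visited, so $B_\xi B_\xi^T\preceq J\{R_h(t_j,t_l)\}\preceq Cc_1\Sigma$. Combining this with (A.6) gives

$$\|\Sigma^{-1/2}B_\xi\|_{\rm op}^2\le C\zeta,\qquad\zeta=\delta^2\max(d,h)^{-a}\le c_1.$$

Let $\Delta=\Sigma_{\xi'}^{-1/2}(\Sigma_\xi-\Sigma_{\xi'})\Sigma_{\xi'}^{-1/2}$. Since $\Sigma_{\xi'}\succeq\Sigma/2$, we have $\|\Delta\|_{\rm op}\le C\sqrt\zeta\le1/2$ for small $c_1$. Therefore

$$\chi^2(p_\xi,p_{\xi'})=\det(I-\Delta^2)^{-1/2}-1\le C\zeta.$$

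When $a=1$ and $J=2$, this can be improved. The matrix $GB_\xi^T+B_\xi G^T$ then has zero diagonal and off-diagonal entries $O(\delta d)$. By (A.6), $\|\Delta\|_{\rm op}\le C(\delta+\zeta)$, and the divergence is at most $C(\delta^2+\zeta^2)$.

Let $\chi(\mathbf t)$ denote the applicable bound. By convexity it also bounds $\chi^2(p_\xi,p_0)$. We will take $h$ between two fixed negative powers of $n$. Since $\Pr(d\le x\mid t_j)\le J^2x$, integration gives

$$E\{\chi(\mathbf t)\mid t_j\}\le C\delta^2\ell\qquad\text{for each }j.\tag{A.9}$$

Now put $S(\xi,\xi')=E_{\mathbf t}\int(p_\xi-p_0)(p_{\xi'}-p_0)/p_0$. For fixed $\xi'$, its average over $\xi$ is 0. Changing $\xi_k$ affects only schedules with a visit in cell $k$. By the Cauchy–Schwarz inequality and (A.9), this changes $S$ by at most $Ch\delta^2\ell$.

A centered function $X$ of independent variables with bounded differences $d_k$ satisfies $Ee^X\le\exp(\sum d_k^2/8)$ (McDiarmid 1989). The chi-squared divergence of the mixture of alternatives from the null law is therefore

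$$E(1+S)^n-1\le Ee^{nS}-1\le\exp(Cc_1^2n^2\ell^2h^{2a+1})-1.$$

Take $h\asymp(n\ell)^{-2/(2a+1)}$ and $c_1$ small. The total variation distance is then at most $1/4$, and the last term follows. ∎

### Proof of Theorem 3

*An entropy bound.* Let $\mathcal S_a$ be the set of covariances of laws in $\mathcal P_a$. We show that for $0<r\le1$ it has an $r$-net of log-cardinality at most $Cr^{-2/a}$. The constant is uniform for $a$ in compact subsets of $(0,2]$.

For $K\in\mathcal S_a$, we have $\sum_{k>2^i}\lambda_k(K)\le\gamma_i\le C2^{-ai}$. Let $K_i$ be the part of the spectral decomposition of $K$ with indices in $[2^i,2^{i+1})$. Then $\|K_i\|_{\rm op}\le C2^{-i(1+a)}$. Write

$$K=\sum_{i,k\ge0}B_{ik},\qquad B_{ik}=P_kK_iP_k-P_{k-1}K_iP_{k-1}.$$

The operator $B_{ik}$ acts on a fixed space of dimension $2^k$ and has rank at most $2^{i+1}$. By (4), $\|B_{ik}\|^2\le C2^{-i(1+a)-ak}$. Fix an integer $m\ge0$ and put $z=m-k-\lceil5i/4\rceil$. Then

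$$\|B_{ik}\|\le C2^{-am/2}\,2^{az/2-i/4}.$$

If $z<0$, replace $B_{ik}$ by 0. If $z\ge0$, approximate it to within $2^{-am/2}2^{-z-i/4}$. The errors sum to at most $C2^{-am/2}$.

The $d\times d$ matrices of rank at most $s$ and unit norm have an $x$-net of size at most $(9/x)^{(2d+1)s}$ (Candès and Plan 2011, lemma 3.1). After also discretizing the norm, the logarithm of the number of approximations is at most

$$C\sum_{i,z\ge0}2^{m-z-i/4}(1+z)\le C2^m.$$

Moving the centers into $\mathcal S_a$ at most doubles the radius. This proves the bound.

*The pilot estimator.* For each integer $m\ge1$, define $a_m$ by $2^{m(a_m+1)}=n$. Whenever $0<a_m\le2$, take a smallest $(2^m/n)^{1/2}$-net $\mathcal N_m$ of $\mathcal S_{a_m}$, and give its members the weight $m+\log|\mathcal N_m|$. Let $\hat H$ be selected from the union of these nets by Lemma 2.

Given $a$, take $m=\lceil(\log_2n)/(a+1)\rceil$. For large $n$ we have $a/2\le a_m\le a$, so $\mathcal S_a\subset\mathcal S_{a_m}$ and $\log|\mathcal N_m|\le C2^m$. Hence, on $\mathcal P_a$, $\|\hat H-K\|^2\le Cn^{-a/(a+1)}$ with high probability.

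*Part (a).* Put $q=\|P_{\hat\jmath}(K-\hat H)P_{\hat\jmath}\|^2$. By orthogonality and (5),

$$\|K-\tilde K\|^2\le q+2L^2\gamma_{\hat\jmath}.$$

Lemma 1, applied conditionally on the first half, gives $|\hat q-q|\le q/2+C2^{\hat\jmath}/n$. Lemma 3(a) gives $\gamma_{\hat\jmath}\le C\hat\gamma_{\hat\jmath}$. Both hold with high probability for every law in $\mathcal P$, which proves coverage.

For the radius, note that $q\le\|K-\hat H\|^2$. Compare $\hat\jmath$ with an index $j$ such that

$$2^{-j}\asymp\max\{n^{-1/(a+1)},(\bar v^2/n)^{1/(2a+1)}\}.$$

By Lemma 3(b), $\hat\gamma_j+2^j/n\le C(\omega+2^{-aj})$ with high probability. This gives the stated bound.

*Part (b).* Let $K_0$ be a Matérn correlation of smoothness $a/2$, which satisfies conditions 4 and 5. Given the confidence set, reject $K_0$ when the set contains a function at distance more than $r$ from $K_0$. This test has error at most $2\eta$ at the Gaussian null. It has error at most $\eta$ at every alternative farther than $r$ from $K_0$. Since $3\eta<1/2$, the first two applications of Lemma 4 in the proof of Theorem 2(b) give the first two terms.

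For $a\le1$, use the Gaussian processes with covariances (A.7), whose laws belong to $\mathcal P_a$. By the Varshamov–Gilbert bound, there are at least $e^{c/h}$ sign vectors with pairwise Hamming distances at least $c/h$. The calculation in (A.8), with $f_\xi-f_{\xi'}$ in place of $f_\xi$, shows that $\|K_\xi-K_{\xi'}\|\ge c\delta$ for any two of them.

By (A.9), their pairwise divergences are at most $Cn\delta^2\ell$. This is at most $Cc_1/h$ when $h\asymp(n\ell)^{-1/(a+1)}$. For small $c_1$, Fano's inequality (Tsybakov 2009, chap. 2) shows that every estimator has error at least $c\delta/2$, with probability at least $1/2$, under one of these laws. This is the estimation lower bound. A point chosen from the confidence set has error at most $r$ with probability at least $1-2\eta>1/2$. Hence $r^2\ge c(n\ell)^{-a/(a+1)}$. ∎
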